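# The Limits of Switching Portfolios under a First-In-First-Out Capital Gains Tax

Claude

*Autonomous unpublished manuscript*

## Abstract

Singer's switching portfolios and Cover's universal portfolio both keep their logarithmic regret under proportional transaction costs. Singer left taxation as an open issue. We study a linear tax on realized gains, with realized losses refunded at the same rate and shares sold first-in-first-out. Singer's bound for pure strategies survives, with an extra constant per switch. It cannot be extended to rebalanced portfolios. For every tax rate in $(0,1)$ and three or more stocks, every on-line algorithm has worst-case regret *linear* in the number of days against the best taxed constant rebalanced portfolio. This holds even if the algorithm is randomized and exempt from the tax, and even if daily price changes are arbitrarily small. Hence no universal portfolio exists in this model. We also give two simple strategies that no taxed investor can track with logarithmic regret, in a two-stock market with large gains and no losses.

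## 1 Introduction

A market of $N$ stocks over $T$ days is a sequence $\mathbf x^1,\dots,\mathbf x^T$ of positive vectors, where the price relative $x_i^t$ is the factor by which stock $i$ changes on day $t$. An on-line investor trades each morning, knowing only the past. Her *regret* against a class of strategies is the logarithm of the best final wealth in the class minus the logarithm of her own.

Cover [4] obtained regret $O(N\log T)$ against the constant rebalanced portfolios (CRPs), which restore a fixed weight vector $\mathbf w$ every morning. Blum and Kalai [1] extended this to proportional transaction costs. Singer [11] obtained regret $O((l+1)\log(NT))$, with or without such costs, against regimes that switch $l$ times among *pure* strategies, each of which holds one stock. He also proposed switching among more complex basic strategies, including the universal portfolio. Without frictions, regret $O(N(l+1)\log(NT))$ is attainable against regimes that switch among all CRPs; see Zhang et al. [13].

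These results rest on one device: divide the money among the competitors and let each manage its part. A tax can spoil this device. Suppose one strategy bought a share at price 1 and means to keep it. Later a second strategy buys a share of the same stock at 10 and sells it at 10. Neither owes any tax. Under the first-in-first-out (FIFO) rule, however, an investor who runs both has sold the old share and is taxed on a gain of 9.

Singer's paper ends by naming taxation as a factor that his framework does not capture. We examine how far his guarantee extends to a FIFO tax at rate $\tau\in(0,1)$ with refunds for losses.

* Against pure strategies it survives, at an extra constant per switch (Theorem 2).
* Against two suitable basic strategies, a taxed investor has worst-case regret $\Omega(T)$ if deterministic, and $\Omega(\sqrt{(l+1)T})$ if randomized. The price relatives here are as large as $T$, but no price ever falls (Theorem 3).
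* Against CRPs on $N\ge3$ stocks, with no switching at all, the minimax regret is $\Theta(T)$ when the price relatives lie in any fixed small neighborhood of 1. The lower bound also applies to randomized and tax-exempt investors (Theorem 8).

The last item is our main result. It shows that the theorem of Blum and Kalai has no analogue for this tax. The reason is that the queue of unsold shares is a memory, and a suitable market can repeatedly amplify small differences in it. A one-parameter family of CRPs then behaves like exponentially many different strategies.

The tax model is standard. Dybvig and Koo [6] studied the linear tax when the seller chooses which shares to sell. Kühn and Ulbricht [8] showed that the tax is then subadditive in the trading strategy, which is the property that fails in the example above. Jouini, Koehl and Touzi [7] treated FIFO with deterministic prices, and Dimitrov and Kühn [5] give a recent account of the area. We know of no earlier regret bounds under a capital gains tax.

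Section 2 describes the model. Section 3 treats switching portfolios, Section 4 proves the lower bound for rebalanced portfolios, and Section 5 lists what remains open.

## 2 Taxed portfolios

An investor starts with one dollar. She may hold cash, which earns nothing, and she may not borrow or sell short. The *basis* of a share is the price paid for it. A share of basis $B$ sold at price $p$ nets $(1-\tau)p+\tau B$. Shares are divisible, and the oldest shares of a stock are sold first.

The wealth $S_t$ is what the investor would have if she sold everything after day $t$. Trading does not change it. If she holds market value $v_i$ in stock $i$ during day $t$, then

$$S_t=S_{t-1}+(1-\tau)\sum_i v_i\,(x_i^t-1). \tag{1}$$

A tax-exempt investor obeys (1) with $\tau=0$.

Each morning the taxed CRP $\mathbf w$ sells its overweight stocks and spends the net proceeds on its underweight stocks, so that the market values become proportional to $\mathbf w$. The new total market value is the one at which purchases equal net proceeds. Purchases minus proceeds is continuous and strictly increasing in this total. Hence the trades are uniquely determined, and both they and the wealth $S_T(\mathbf w)$ are continuous in $\mathbf w$.

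Call a finitely supported distribution on markets *fair* if every $x_i^t$ has conditional mean 1 given the earlier days. The following lemma is the averaging argument of Shtarkov [10], which Ordentlich and Cover [9] used for portfolios.

**Lemma 1** *Let $\mathcal W$ be a compact set of weight vectors, and suppose that $\mathbb E\max_{\mathbf w\in\mathcal W}S_T(\mathbf w)\ge R$ under a fair distribution. Then for every on-line investor, taxed or exempt, some market in its support satisfies $\max_{\mathbf w\in\mathcal W}S_T(\mathbf w)\ge R\,\bar S_T$. Here $\bar S_T$ is the investor's wealth averaged over her own randomization.*

**Proof** By (1), her wealth is a martingale. So $\mathbb E[\max_{\mathbf w}S_T(\mathbf w)-R\bar S_T]\ge0$. ∎

## 3 Switching portfolios

For $T\ge2$, Singer [11, Equation (10)] gives a prior $P_0$ on the pure switching regimes over $N$ assets such that a regime $\mathcal Q$ with $l$ switches satisfies

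$$-\log P_0(\mathcal Q)\le \tfrac32\,l\log(T/l)+\tfrac12\log T+(l+1)\log(4N).$$

His treatment of commissions adapts directly to taxes.

**Theorem 2** *For $T\ge 2$ there is a taxed on-line investor whose regret against every taxed pure regime with $l$ switches is at most*

$$\tfrac32\,l\log(T/l)+\tfrac12\log T+(l+1)\log\frac{4(N+1)}{1-\tau}.$$

**Proof** Run Singer's mixture on the $N$ stocks and cash, treating each sale as if it netted $1-\tau$ per dollar. Every sale nets at least that much, and we set the surplus aside. For each regime $\mathcal Q'$ with $l'$ switches, the final wealth is at least $P_0(\mathcal Q')(1-\tau)^{l'+1}$ times the untaxed return of $\mathcal Q'$.

A taxed regime whose holding periods have gross returns $R_j$ earns $\prod_j(\tau+(1-\tau)R_j)\le\prod_j\max(1,R_j)$. The right side is the untaxed return of the regime that holds cash during the losing periods. That regime has $l'\le l$ switches, and the stated bound increases with $l$. ∎

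If the investor could choose which shares to sell, she could keep a separate account for each regime, whatever its basic strategies were. Under FIFO, two basic strategies already suffice to defeat her. Let HOLD keep everything in stock 1. Let ROTATE keep everything in stock 2 on odd days and in stock 1 on even days.

**Theorem 3** *Fix $\tau\in(0,1)$, let $T$ be large, and consider two stocks with price relatives in $[1,T]$.*

*(a) Every deterministic taxed investor has regret $\Omega(T)$ against $\{\mathrm{HOLD},\mathrm{ROTATE}\}$ on some market.*

*(b) If $l+1\le T/4$, every randomized taxed investor has expected regret $\Omega(\sqrt{(l+1)T})$ on some market against the regimes that switch at most $l$ times between these two strategies.*

**Proof** Put

$$r=1-\tau,\qquad b=r^{-4},\qquad q=r+\tau/b,\qquad A=(rq)^{-1/2},\qquad \lambda=\tfrac12\log(q/r)>0 .$$

The market has $n=\lfloor T/4\rfloor$ rounds, followed by constant prices. A round consists of the four days

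$$(1,a),\quad(b,1),\quad(1,c),\quad(T,1).$$

Here $\tau+ra=A$ and $\tau+rc=C$, where $C=1/r$ or $C=1/q$ according as a sign $\chi$ is $+1$ or $-1$. We have

$$1\le A,C\le 1/r,\qquad Aq\ge1,\qquad Cq\ge1,\qquad ac\le b,\qquad rAqC=e^{\lambda\chi}.$$

Both strategies end each round in stock 1. A round multiplies the market value of HOLD by $bT$, and that of ROTATE by at least $r\cdot A\cdot qb\cdot C\cdot T=bTe^{\lambda\chi}$.

Suppose that an investor begins a round with nothing but one dollar's worth of "old" shares of stock 1, of basis zero. We bound the value she can hold in stock 1 on the fourth morning. Since the tax is linear, we may follow each dollar separately.

*Case 1: some old share survives the third morning.* By FIFO, no new share of stock 1 is sold before the fourth morning. So a dollar of cash on morning 3, 2 or 1 yields at most $1/r$, $b$ or $\max(Ab,ac)\le b/r$, respectively. An old dollar yields $b$ if it is kept. If it is sold on morning 3, 2 or 1, it nets $rb$, $r$ or $r$. In every case it yields at most $b$.

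*Case 2: no old share survives the third morning.* A dollar of cash on morning 3, 2 or 1 yields at most $C$, $qbC$ or $\max(AqbC,ac)=AqbC$. So an old dollar yields at most $\max(rbC,\,rqbC,\,rAqbC)=be^{\lambda\chi}$.

In general a round begins with stock 1 worth at most some $Y$, while the basis of that stock and the value of all other holdings total at most $KY/T$. We take $K=2b/\sqrt r$. These extras add $O(Y/T)$ to the bounds above. The total market value on the fourth morning is at most $2b^2Y$, and no basis exceeds the current price. Hence the same description holds for the next round, with $Y$ multiplied by $bT(1+O(1/T))$, and by a further $e^{\lambda\chi}$ in Case 2. The initial dollar is covered by taking $Y=1/r$.

Let $U$ be the set of rounds in Case 2. We have shown that

$$\log S_T\le n\log(bT)+\lambda\sum_{k\in U}\chi_k+O(1).$$

Whether $k\in U$ is decided before $\chi_k$ is revealed. A regime that uses ROTATE in a set $V$ of rounds has logarithmic wealth at least $n\log(bT)+\lambda\sum_{k\in V}\chi_k-O(1)$.

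We finish with the usual arguments for two experts [3]. For (a), take $\chi_k=-1$ exactly when $k\in U$. The two regrets are then at least $\lambda|U|-O(1)$ and $\lambda(n-|U|)-O(1)$.

For (b), take independent fair signs, cut the rounds into $l+1$ nearly equal blocks, and let $V$ be the union of the blocks with positive sum. A sum of $k$ fair signs has mean absolute value at least $\sqrt{k/2}$. So the expected regret is at least $\frac\lambda4\sqrt{(l+1)n}-O(1)$. ∎

## 4 Rebalanced portfolios

We now construct a fair market on three stocks in which the best taxed CRP has exponentially large expected wealth.

Small fluctuations make a CRP sell old shares and buy new ones, so it moves through its queues. Its speed depends on the basis of the shares being sold, and the strength of this dependence varies with the skewness of the fluctuations. By changing the skewness at the right moments, the market can widen a small lead of one CRP over another. We use this to stretch either half of an interval of states over the whole interval, as in Smale's horseshoe [12]. Each stretching lets the best CRP in hindsight win one more fair bet. (FIFO service is also known to destabilize queueing networks [2], by a different mechanism.)

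We observe accounts just after rebalancing, and all three weights are positive. The *profile* of an account is a triple of positive step functions $\pi_i$ on $(0,1]$. The value $\pi_i(s)$ is the ratio of basis to current price for the share of stock $i$ that has a fraction $s$ of the holding ahead of it. We compare profiles in $L^1$ and weight vectors in the maximum norm.

Given a small $\varepsilon>0$, a *script* is a finite list of instructions of two kinds.

* A *jump* by $x$ is one day on which all price relatives equal $x$. It causes no trade.
* A *churn* of duration $L$ is $\lfloor L/\varepsilon\rfloor$ days with price relatives $\mathbf 1+\varepsilon\xi$. The vectors $\xi$ are drawn independently from one of three mean-zero laws:
  * I: a uniformly random permutation of $(3,-\frac32,-\frac32)$;
  * II: a uniformly random permutation of $(-3,\frac32,\frac32)$;
  * III: $\pm(1,-1,0)$ with equal probabilities.

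A realization of a script is *typical* if, in every initial segment of every churn, each value of $\xi$ occurs within $\varepsilon^{-2/3}$ of its expected number of times. By Kolmogorov's inequality this has probability tending to 1 as $\varepsilon\to0$. During a typical churn, prices stay within a factor $1+O(\varepsilon^{1/3})$ of their starting values.

Choose units so that every holding and every price equals 1 when the script starts. Number the shares of stock $i$ continuously in order of purchase, and let $B_i(s)$ be the basis of share $s$. The shares held form an interval $(s_i,s_i+h_i]$, and we call $s_i$ the *head*.

A day of churn multiplies the total market value by $1+\varepsilon g$, where

$$\sum_i w_i(g-\xi_i)^+=\sum_i w_i\,q_i\,(\xi_i-g)^+ . \tag{2}$$

Here $q_i\ge1-\tau$ is the net proceeds per dollar of stock $i$ sold. The head advances by $\varepsilon h_i(\xi_i-g)^+/(1+\varepsilon\xi_i)$. Write $g(\xi,q,\mathbf w)$ for the solution of (2), which lies between $\min_i\xi_i$ and $\max_i\xi_i$.

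Counting a day of churn as time $\varepsilon$ leads to the following *fluid model*. All stocks have a common price $X$, which changes only at jumps, and a common holding $h$. New shares get basis $X$. During a churn,

$$\dot s_i=h\,\mathbb E(\xi_i-g)^+,\qquad \dot h=h\,\mathbb Eg=\sum_iw_i(q_i-1)\dot s_i,\qquad q_i=1-\tau+\tau\frac{B_i(s_i+)}{X}. \tag{3}$$

The two expressions for $\dot h$ agree by (2) and $\mathbb E\xi=0$. The heads never retreat and each $B_i$ is a step function. So $q$ is piecewise constant in time, and (3) has a unique solution. The second expression for $\dot h$ shows that fluid wealth is constant during a churn.

The *outcome* of a script consists of the heads and holdings after each instruction, the final profile, and the factor by which wealth has grown.

**Lemma 4** *Fix a script and a compact set $\mathcal K$ of initial pairs $(\mathbf w,\pi)$. The fluid outcome is continuous on $\mathcal K$. For every tolerance there is an $\alpha>0$ with the following property. If $\varepsilon\le\alpha$, the realization is typical, and an account starts within $\alpha$ of a pair in $\mathcal K$, then its outcome is within the tolerance of the fluid outcome of that pair.*

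**Proof** We show that if $\varepsilon_k\to0$ and $(\mathbf w^k,\pi^k)\to(\mathbf w,\pi)$, then typical outcomes converge to the fluid outcome of $(\mathbf w,\pi)$. Continuity then follows by a diagonal argument, and uniformity by compactness. Jumps are immediate, so it suffices to treat one churn.

Heads and holdings change by $O(\varepsilon_k)$ per day. Hence every subsequence has a further subsequence along which they converge uniformly to Lipschitz functions $s_i(t)$ and $h(t)$. Define the step function $q(t)$ from these limits as in (3).

The left side of (2) minus the right side has slope at least $1-\tau$ in $g$. Therefore, on a day with actual values $\hat q$ and $\hat g$,

$$|\hat g-g(\xi,q(t),\mathbf w^k)|\le(1-\tau)^{-1}\sum_i|\hat q_i-q_i(t)|\,(\xi_i-\hat g)^+ .$$

Multiply by $\varepsilon_k$ and sum over the days. Up to a constant, the right side is at most the integral, over all shares sold, of the absolute difference between the share's net proceeds per dollar and $q_i(t)$ at its time of sale.

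This integral tends to zero. Indeed, prices converge uniformly, the basis functions converge in $L^1$, a share sold at time $t$ has number $s_i(t)+o(1)$, and the limiting $B_i$ has finitely many steps. So we may replace $\hat g$ by $g(\xi,q(t),\mathbf w)$. Typicality, applied on each interval where $q(t)$ is constant, now shows that the limit solves (3). By uniqueness the whole sequence converges, and the profiles and wealths converge with it. ∎

For uniform weights, solving (2) gives

$$\text{I:}\quad \dot s_i=\frac{3h}{2+q_i},\qquad\qquad \text{II:}\quad \dot s_i=\frac{3h}2\sum_{j\ne i}\frac1{1+q_i+q_j}.$$

A bar will denote the average over the three stocks. Combining these formulas with $\dot h=\frac13\sum_i(q_i-1)\dot s_i$ gives the exact identity

$$\dot{\bar s}+b\,\dot h=h,\qquad b=\tfrac13\text{ under I},\qquad b=\tfrac23\text{ under II}. \tag{4}$$

Under I, $(2+q_i)\dot s_i$ is the same for all $i$. Under II, with $\{i,j,k\}=\{1,2,3\}$,

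$$(2+q_i)\dot s_i-(2+q_j)\dot s_j=\frac{3h}2(q_i-q_j)\left[\frac1{1+q_i+q_j}+\frac{q_k-1}{(1+q_i+q_k)(1+q_j+q_k)}\right]. \tag{5}$$

The bracket is positive, because $q_k-1>-1$ and the second denominator exceeds the first. Identity (4) will separate different CRPs, while (5) will keep the three heads of one CRP together.

We next describe one *epoch* of the market. Let $u\le1/10$ be an absolute constant, fixed in the proof of Lemma 5, and let $m$ be a large integer. Put

$$\rho=m^{-2/3},\qquad \ell=u/m,\qquad \delta=\ell/100,\qquad \nu=\tau\rho\delta .$$

For $\beta\in\{\frac1{1+\rho},\frac1{1-\rho}\}$, the *state* $(\beta,\mathbf z)$ is the profile with $\pi_i=\beta$ on $(0,z_i]$ and $\pi_i=1$ elsewhere. Put $\kappa=\tau(\beta-1)$ and $Z=\{\mathbf z:\max_i|z_i-\frac14|\le4\delta\}$. An epoch starts from a state with $\mathbf z\in Z$ and has two parts.

*Writing.* Make $m+2$ jumps by $1\pm\rho$, chosen by fair coins, reaching prices $X_1,\dots,X_{m+2}$. Follow each of the first $m$ jumps by churn I of duration $\ell$. Follow jump $m+1$ by churn I of duration $\frac12$. The shares bought between jumps $j$ and $j+1$ form *lot $j$*.

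The coins are *good* if $\max_j|X_j-1|\le m^{-1/12}$. By Azuma's inequality for the price stopped at its first violation of this bound, they are bad with probability $e^{-\Omega(m^{1/6})}$.

*Reading.* This part is defined for good coins and a sign $\sigma$. The *reference* is the fluid account with uniform weights that starts from $z_1=z_2=z_3=\zeta$, where $\zeta=\frac14+\frac34\sigma\delta$. Its three heads coincide, and we denote them by $s^\circ$.

1. Run churn I until the time $t_1$ at which $s^\circ$ is at the midpoint of lot 1.
2. For $j=1,\dots,m-1$, run churn I if $X_{j+1}>X_j$ and churn II otherwise, until the time $t_{j+1}$ at which $s^\circ$ is at the midpoint of lot $j+1$.
3. Run churn I until the unsold part of lot $m+1$ is one quarter of the reference's holding.

The script depends on $\beta$, $\sigma$ and the coins, but not on $\mathbf z$.

Call a continuous map $\mathbf z$ from a closed interval $I$ to $Z$ *wide* if $\bar z(I)\supseteq[\frac14-\delta,\frac14+\delta]$.

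**Lemma 5** *For a suitable $u$ and all large $m$, the following holds in the fluid model with uniform weights. Let $\mathbf z:I\to Z$ be wide, let the coins be good, and let $\beta$ and $\sigma$ take either value. Then there is a closed subinterval $I'$ such that:*

*(a) $\sigma(\bar z-\frac14)\ge\delta/2$ on $I'$;*

*(b) on $I'$ the epoch ends with all heads in the middle half of lot $m+1$, in a state $(\beta',\mathbf z')$ with $\beta'=X_{m+1}/X_{m+2}$ and $\max_i|z_i'-\frac14|\le3\delta$;*

*(c) $\bar z'(I')\supseteq[\frac14-2\delta,\frac14+2\delta]$.*

**Proof** The constants in $O(\cdot)$ are absolute. The symbol $o(\cdot)$ refers to $m\to\infty$ with $\tau$ and $u$ fixed, uniformly in everything else. Note that $|\kappa|\delta=(1+o(1))\nu$, that $\nu=o(\delta)$, and that $\ell=o(\tau\rho)$.

For good coins, $q_i$, $h$ and $\dot s_i$ are $1+o(1)$ and $\dot h=o(1)$, for all $\mathbf z\in Z$. So lots $1,\dots,m$ have length $(1+o(1))\ell$, lot $m+1$ has length $\frac12+o(1)$, and $t_1=1+o(1)$. All heads finish within $o(1)$ of the midpoint of lot $m+1$.

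Jump $m+1$ occurs at time $u$, before any head reaches $z_i$. Up to that jump, the heads and holdings therefore do not depend on $i$ or $\mathbf z$. In particular, lots $1,\dots,m$ do not. We write $\Delta$ for a quantity minus its value in the reference, and we set $e_j=\Delta\bar s(t_j)$.

*Step 1: the initial lead.* Let $a_i(t)=\int_0^t(q_i-1)\dot s_i$. Only churn I is used before $t_1$, so $h=1+\bar a$ and $3s_i+a_i=3\int_0^th$. Hence

$$\Delta s_i(t)=\int_0^t\Delta\bar a-\tfrac13\Delta a_i(t)\qquad(t\le t_1). \tag{6}$$

Let $D=\max_i\sup_{t\le t_1}|\Delta s_i|$. At price $X$, the value of $q_i-1$ at share $s$ is $(\kappa/X)\mathbf 1\{s\le z_i\}$ plus a function of $s$ that is $o(1)$ and does not depend on $\mathbf z$. Only two prices occur from jump $m+1$ on. The head passes $z_i$ at the first of them, at time $\frac14+o(1)$. Thus

$$\Delta a_i(t)=\frac{\kappa}{X_{m+1}}\big[\min(s_i,z_i)-\min(s^\circ,\zeta)\big]+o(D).$$

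This is $O(\nu)+o(D)$, so (6) gives $D=O(\nu)$. Consequently

$$\Delta s_i=O(\nu),\qquad \Delta h=O(\nu)\qquad(t\le t_1). \tag{7}$$

Moreover, $\Delta a_i$ is $o(\nu)$ before time $\frac14-o(1)$, and it is $\kappa(z_i-\zeta)+o(\nu)$ after time $\frac14+o(1)$. Since $\frac34-\frac13=\frac5{12}$, equation (6) yields

$$e_1=\tfrac5{12}\,\kappa\,(\bar z-\zeta)+o(\nu). \tag{8}$$

*Step 2: amplification.* After the last jump, $q_i-1=\theta(s_i)$ for a function $\theta=o(1)$ that is common to all $i$ and $\mathbf z$ on the range visited by the heads. Its value on lot $j$ is $\theta_j=\tau(X_j/X_{m+2}-1)$, so $|\theta_{j+1}-\theta_j|=(1+o(1))\tau\rho$. Let $\Theta$ be a primitive of $\theta$. By (3) and (7), for $t\ge t_1$,

$$\Delta h=\tfrac13\sum_i\big[\Theta(s_i)-\Theta(s^\circ)\big]+\eta, \tag{9}$$

where $\eta=O(\nu)$ does not depend on $t$.

Let $J$ be the first index with $|e_J|>\ell/10$, or $J=m$ if there is none. We claim that the three heads stay within $O(\nu)$ of each other up to time $t_J$. Put $G(s)=3s+\Theta(s)$, so that $\frac{d}{dt}G(s_i)=(2+q_i)\dot s_i$. By (7), it suffices to show that no $|G(s_i)-G(s_k)|$ increases on $[t_1,t_J]$.

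Assume this up to time $t_j$, where $j<J$. At that time all heads are within $\ell/10+o(\ell)$ of the midpoint of lot $j$. Their speeds are $1+o(1)$, so they stay in lots $j$ and $j+1$ until $t_{j+1}$, and they are then all in lot $j+1$. Under churn I the differences $G(s_i)-G(s_k)$ are constant. Churn II is used only when $\theta_{j+1}<\theta_j$. In that case $s_i>s_k$ implies $q_i\le q_k$, so $G(s_i)-G(s_k)$ does not increase, by (5). This proves the claim.

Now fix $j<J$. On $[t_j,t_{j+1}]$, identity (4) gives

$$\Delta\bar s(t)+b\,\Delta h(t)=e_j+b\,\Delta h(t_j)+\int_{t_j}^t\Delta h . \tag{10}$$

By (9) and the claim, $|\Delta h|\le o(1)|\Delta\bar s|+O(\nu)$. Taking suprema in (10), we find that $|\Delta h|\le o(|e_j|)+O(\nu)$ on the whole interval. At its two ends, (9) reads $\Delta h=\theta_je_j+\eta$ and $\Delta h=\theta_{j+1}e_{j+1}+\eta$. The terms $b\eta$ cancel in (10), leaving

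$$(1+b\theta_{j+1})e_{j+1}=(1+b\theta_j+o(\ell))\,e_j+O(\ell\nu).$$

Thus $e_{j+1}=\lambda_je_j+r_j$, where $|r_j|\le C_1\ell\nu$ for an absolute constant $C_1$. Since $b=\frac13$ when $\theta$ rises and $b=\frac23$ when it falls,

$$\log\lambda_j=-\tfrac12(\theta_{j+1}-\theta_j)+\left(\tfrac16+o(1)\right)\tau\rho .$$

The first term telescopes, and $\theta=o(1)$. Fix $u=\min(\frac1{10},\frac1{40C_1})$. Iterating, we obtain for $j\le k\le J$

$$e_k=\Lambda\,(e_j+r),\qquad \Lambda\ge(1-o(1))\,e^{(k-j)\tau\rho/7},\qquad |r|\le2C_1u\nu\le\nu/20. \tag{11}$$

*Step 3: the subinterval.* Let $F(\mathbf z)$ be $e_J$ truncated to $[-\ell/12,\ell/12]$. We check that $F$ is continuous. Each $e_j$ is continuous by Lemma 4. If all $|e_j(\mathbf z)|<\ell/10$, then $J=m$ near $\mathbf z$. Otherwise, let $j$ be the first index with $|e_j(\mathbf z)|\ge\ell/10$. Near $\mathbf z$ we have $J\ge j$ and $|e_j|>\ell/11$, so $F$ is constant there by (11).

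Choose a subinterval of $I$ on which $\bar z$ stays in $[\zeta-\delta/4,\zeta+\delta/4]$ and takes the two extreme values at its ends. Then (a) holds. By (8), at the two ends $e_1$ has opposite signs and $|e_1|\ge\nu/10$. By (11), $e_J$ has the sign of $e_1$ there.

We also have $|e_J|>\ell/10$ at both ends. This holds by definition if $J<m$. If $J=m$, it follows from (11), because $e^{(m-1)\tau\rho/7}\,\nu/\ell\to\infty$. So $F$ takes both values $\pm\ell/12$, and we can choose a further subinterval $I'$ with $F(I')=[-\frac52\delta,\frac52\delta]$.

On $I'$ we have $J=m$ and $e_m=F$. During the final churn the heads stay within $O(\nu)$ of each other. Equations (9) and (10), applied to this churn, give $\Delta h=o(\delta)$ and $\Delta s_i=F+o(\delta)$. By (7), the far end of lot $m+1$ differs from that of the reference by $O(\nu)$. Therefore $z_i'=\frac14-F+o(\delta)$, which gives (b) and (c). ∎

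The sign $\sigma$ is needed only after the coins have been seen. We can therefore use it to keep those accounts that did better on the coins.

**Lemma 6** *For all large $m$ and either $\beta$, there are functions $\sigma$ and $f$ of the coins with the following properties. For bad coins, $f=0$. For good coins, $f\ge\frac12$, and the fluid wealth of every account in the interval $I'$ of Lemma 5 grows by a factor of at least $f$. Finally, $\mathbb Ef>1$.*

**Proof** Per unit of initial market value, the initial wealth is $\omega(\mathbf z)=1+\kappa\bar z$. Jump $j$ adds $(1-\tau)h^{(j)}(X_j-X_{j-1})$, where $h^{(j)}$ is the holding at that jump and $X_0=1$.

Let $\Gamma$ be the sum of these gains for $\mathbf z=(\frac14,\frac14,\frac14)$, stopped at the first $j$ with $|X_j-1|>m^{-1/12}$. Then $\Gamma=(1-\tau)\rho\sum_jy_j\chi_j$, where the $\chi_j$ are the coin signs. The coefficients $y_j$ are determined by the earlier coins, are bounded by 2, and satisfy $\mathbb E(y_j-1)^2=o(1)$ uniformly. Comparing with $\sum_j\chi_j$ in $L^2$ gives

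$$\mathbb E\Gamma=0,\qquad \mathbb E|\Gamma|\ge\tfrac12(1-\tau)\rho\sqrt m .$$

For good coins only $h^{(m+2)}$ depends on $\mathbf z$, and by (7) it varies by $O(\nu)$. So the wealth grows by the factor $1+\Gamma/\omega(\mathbf z)+O(\nu\rho)$.

Choose $\sigma$ so that $\sigma\kappa\Gamma\le0$, and put $\omega_0=1+\kappa/4$. By Lemma 5(a),

$$\frac\Gamma{\omega(\mathbf z)}-\frac\Gamma{\omega_0}=\frac{-\kappa\Gamma\,(\bar z-\frac14)}{\omega(\mathbf z)\,\omega_0}\ge\frac{\nu|\Gamma|}3 .$$

For good coins we may therefore take $f=1+\Gamma/\omega_0+\nu|\Gamma|/3-C_2\nu\rho$, with $C_2$ an absolute constant. The initial and final wealths are both $1+o(1)$, so $\Gamma=o(1)$ and $f\ge\frac12$. Since $|\Gamma|=O(m)$ for all coins,

$$\mathbb Ef\ge1+\nu\rho\left(\tfrac16(1-\tau)\sqrt m-C_2\right)-O(m)\,e^{-\Omega(m^{1/6})}.$$

This exceeds 1 for large $m$, because $\nu\rho$ is a constant times $m^{-7/3}$. ∎

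From now on $m$ is fixed and large. We return to actual accounts and consider the CRPs

$$\mathbf w(\gamma)=\left(\tfrac13+\gamma,\ \tfrac13-\gamma,\ \tfrac13\right).$$

A closed interval $I\subseteq[0,\alpha]$ is *$\alpha$-ready* at a given time if there are a $\beta$ and a wide map $\mathbf z:I\to Z$ such that, for every $\gamma\in I$, the profile of $\mathbf w(\gamma)$ is within $\alpha$ of the state $(\beta,\mathbf z(\gamma))$. The next lemma starts the construction.

**Lemma 7** *For every small $\alpha>0$ there is a script such that, for all small $\varepsilon$ and every typical realization, some interval is $\alpha$-ready at its end. The script begins on the first day, and its three jumps are by $(1-\rho)^{\pm1}$.*

**Proof** Let $\beta=1/(1-\rho)$. We use only churn III, and we first work in the fluid model. All the $q_i$ will be $1+O(\rho)$, so heads 1 and 2 move at speed $\frac12+O(\rho+\gamma)$. If $\gamma=0$ and $q_1=q_2$, then (2) shows that $g$ has the sign of $q_1-1$. In that case stock 3 is not sold while $q_1\ge1$, and it is not bought while $q_1\le1$.

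*First part.* Let $\gamma_0>0$ be small. Jump by $1/\beta$, which makes the profile identically $\beta$, and churn for time $3+2/\gamma_0$. Throughout, $1\le h\le1+O(\rho)$. For $\gamma\in[0,\gamma_0]$, the original shares of stocks 1 and 2 are gone by time 3. So the final state is $(\beta,(0,0,y(\gamma)))$, where $y$ is continuous.

For $\gamma=0$, stock 3 is never sold, so $y(0)=1-O(\rho)$. For $\gamma=\gamma_0$, after time 3 the move $\xi=(-1,1,0)$ gives $g=-6\gamma_0/(2+q_3)\le-\gamma_0$. Then $\dot s_3\ge\gamma_0/2$, so $y(\gamma_0)=0$. Hence $y$ maps some subinterval onto $[\frac18,\frac12]$.

*Second part.* Take uniform weights and a state $(\beta,(0,0,y))$ with $y\in[\frac18,\frac12]$. Jump by $\beta$ and churn for time 3. Stocks 1 and 2 are entirely replaced. Stock 3 is not bought, so its head advances only by the decrease in $h$, which is $O(\rho)$.

Now jump by $1/\beta$, and churn until the shares bought before this jump make up one quarter of the holdings of stocks 1 and 2. Stock 3 is not sold, so this duration does not depend on $y$. The final state is $(\beta,(\frac14,\frac14,y'))$, where $y'=y+O(\rho)$ is continuous in $y$. Restricting $\gamma$ to a subinterval that $y'$ maps onto $[\frac14-3\delta,\frac14+3\delta]$ gives a wide map.

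The script of the second part does not depend on $\gamma_0$. Apply Lemma 4 to it with tolerance $\alpha$, obtaining a radius $\alpha'$. Fix $\gamma_0\le\min(\alpha,\alpha')$, and then apply Lemma 4 to the first part with tolerance $\alpha'$. ∎

We can now prove the main result.

**Theorem 8** *Let $\tau\in(0,1)$, $\epsilon_0\in(0,1)$ and $N\ge3$. There is a $c>0$ such that the following holds for all large $T$. For every on-line investor, deterministic or randomized, taxed or exempt, there are a market with all price relatives in $[1-\epsilon_0,1+\epsilon_0]$ and a weight vector $\mathbf w$ within $\epsilon_0$ of $(\frac13,\frac13,\frac13,0,\dots,0)$ such that the taxed CRP $\mathbf w$ satisfies*

$$S_T(\mathbf w)\ \ge\ e^{cT}\,\bar S_T .$$

*In particular, her expected regret on this market is at least $cT$.*

**Proof** Keep the prices of all but three stocks constant. Fix $m$ so large that Lemmas 5–7 hold and $2\rho\le\epsilon_0$. Choose $c_0\in(0,\frac14]$ such that $\mathbb Ef\ge1+3c_0$ for both values of $\beta$.

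There are finitely many epoch scripts, and the states with $\mathbf z\in Z$ form a compact set. So Lemma 4 gives a small $\alpha\le\epsilon_0$ with the following property. Suppose that $I$ is $\alpha$-ready when an epoch starts, that $\varepsilon\le\alpha$, and that the epoch *succeeds*, meaning that its coins are good and its realization is typical. Then for every $\gamma$ in the subinterval $I'$ of Lemma 5:

* the wealth of $\mathbf w(\gamma)$ grows by a factor of at least $f-c_0$;
* all three of its heads finish inside lot $m+1$;
* the fraction $z_i''(\gamma)$ of its holding of stock $i$ that belongs to that lot is within $\delta$ of $z_i'(\gamma)$.

The map $\mathbf z''$ is continuous. By Lemma 5(b), Lemma 5(c) and the intermediate value theorem, it is wide on $I'$.

Every share now held was bought after jump $m+1$. Since the realization is typical, the profile differs from the state $(\beta',\mathbf z''(\gamma))$ by an amount that tends to zero with $\varepsilon$, however the epoch began within the radius $\alpha$. Errors therefore do not accumulate: for small $\varepsilon$, the interval $I'$ is again $\alpha$-ready.

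Fix $\varepsilon\le\epsilon_0/3$ small enough for this and for Lemma 7. We also require that every epoch script have a typical realization with probability at least $(1+c_0)/(1+2c_0)$.

The market first runs the script of Lemma 7. Each of its three jumps by $x$ is replaced by a fair choice between $x$ and $2-x$. This opening succeeds if the intended jumps occur and the realization is typical. The market then runs epochs one after another. After any failure, prices stay constant. Every day's price relatives have conditional mean 1 and lie in $[1-\epsilon_0,1+\epsilon_0]$, so the market is fair.

Let the opening take $T_0$ days and succeed with probability $p_0>0$. It leaves every CRP with wealth at least some $s_0>0$. Let $L$ bound the number of days in an epoch. We run $K=\lfloor(T-T_0)/L\rfloor$ epochs and keep prices constant afterwards.

If everything succeeds, the ready intervals are nested. Any $\gamma$ in the last of them satisfies

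$$S_T(\mathbf w(\gamma))\ge s_0\prod_{k=1}^K(f_k-c_0),$$

where $f_k$ is the value of $f$ in epoch $k$. Given any successful past,

$$\mathbb E\big[(f_k-c_0)\,\mathbf 1\{\text{epoch }k\text{ succeeds}\}\big]\ge(1+2c_0)\,\frac{1+c_0}{1+2c_0}=1+c_0 .$$

Therefore

$$\mathbb E\max_{0\le\gamma\le\alpha}S_T(\mathbf w(\gamma))\ge p_0s_0(1+c_0)^K .$$

For large $T$ this is at least $e^{cT}$, with $c=\log(1+c_0)/(2L)$. Lemma 1 gives the first claim, and Jensen's inequality gives the second. ∎

The order $T$ is exact. By (1), no CRP gains more than a factor $1+\epsilon_0$ per day in these markets, so holding cash has regret at most $T\log(1+\epsilon_0)$.

## 5 Conclusions

Proportional commissions leave both switching portfolios and universal portfolios with logarithmic regret. A linear FIFO tax with refunds separates them. Singer's guarantee against pure strategies persists. With three or more stocks, no algorithm can extend it to constant rebalanced portfolios, or even achieve sublinear regret against them.

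Theorem 8 is a worst-case statement. Its constant $c$ is very small, and its winning weights are specified with a precision that grows with $T$. The proof uses three stocks and the refund on realized losses. Theorem 3 needs neither, but its competitors are not both CRPs. We do not know the minimax regret against CRPs for two stocks, for a tax under which losses are only carried forward, or for the average-cost rule.
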